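\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\gn}{\bm\gamma^\natural}
\newcommand{\gmin}{\gamma^\natural_{\min}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\title{The Safe Load of the Two-Stage SPARC Decoder\\ for Massive MIMO Unsourced Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider the two-stage SPARC decoder of You, Wang, Liang, Han and Bai, whose first stage discards the codewords with below-average received energy. We ask how many users a codebook can carry if this rule must keep every active codeword, whichever codewords are sent. For $N\ge4D^2$ codewords of length $D$ and mutual coherence $\mu\le1/4$, this \emph{safe load} is shown to be at most $16\mu^2D^2$. Incoherent codebooks are therefore limited to $\mathcal O(D\log N)$ users. For infinite families of parameters, a construction from Kerdock sets attains the bound up to a constant factor. With $\mu=1/4$, it is safe for order $D^2/\log N$ users, and a second converse shows that this is optimal within a factor $\mathcal O(\log D)$. We also bound the number of antennas needed by the first stage and the number of codewords it keeps.
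\end{abstract}

\section{Introduction}

In massive machine type communication, a base station (BS) serves many devices that transmit short packets at unpredictable times. Unsourced random access (URA)~\cite{pol} lets all devices share one codebook and asks the BS only for the list of transmitted messages.

Consider one fading block of $D$ channel uses, a BS with $M$ antennas, and a codebook $\bm A=[\bm a_1,\dots,\bm a_N]\in\mathbb C^{D\times N}$ with $\|\bm a_k\|_2^2=D$. The BS observes
\begin{equation}\label{model}
\bm Y=\bm A\,\mathrm{diag}(\gn)^{1/2}\bm H+\bm Z\in\mathbb C^{D\times M},
\end{equation}
where $\bm H$ and $\bm Z$ have independent $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,\sigma^2)$ entries, $\sigma>0$. The vector $\gn\in\mathbb R_+^N$ of received powers has at most $K$ non-zero entries, and its support $S^\natural$ is to be found.

\subsection{Prior Work}

Covariance-based estimators with a random codebook identify every pattern of $K=\mathcal O(D^2/\log^2N)$ users when $M$ is large~\cite{fhjc,fj}. To lower their cost, You et al.~\cite{you} first keep the codewords whose received energy exceeds the average, and then run maximum-likelihood (ML) estimation on the survivors. A user dropped by the first stage cannot be recovered. Their Theorem~4 excludes this event for $K=\mathcal O(D/\log(DN))$ users of equal power. Its proof uses only the mutual coherence $\mu$ of the codebook and requires $K=\mathcal O(1/\mu^2)$. The guarantee is thus linear in $D$, while the second stage is meant for quadratic loads.

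Ramesh, Murthy and Tyagi~\cite{rmt} analyzed the same energy statistic for $K>D$, with a new random matrix for each sample. This is not available in \eqref{model}, where all antennas see the same codebook. In regression, keeping all active variables is known as sure screening~\cite{fan}, and the deterministic guarantees in~\cite{ab} also ask for small coherence.

Equiangular codebooks suit the first stage perfectly, but they have at most $D^2$ codewords~\cite{dgs}. De Caen obtained quadratically many real equiangular lines from Kerdock sets~\cite{kantor,ccks} by attaching to each vector a label of its basis~\cite{decaen,gkms}. We borrow both ingredients. We also use a variant of the principle behind Steiner frames~\cite{fmt}: if two supports meet in one point, the modulus of the inner product does not depend on the signs. Related facts are the disjoint spectra of restrictions of bent functions~\cite{cc} and the free phases carried by pairs of vectors in real mutually unbiased bases~\cite{gg}.

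\subsection{Contributions}

We keep the decoder of~\cite{you} and ask about the codebook: \emph{for how many users can thresholding at the average keep every active codeword, for every activity pattern?} We call this number the safe load.

The best safe load grows with the coherence, in the opposite direction to the condition $K=\mathcal O(1/\mu^2)$. For $N\ge4D^2$ and $\mu\le1/4$, we prove that it is at most $16\mu^2D^2$. So for the random codebooks in~\cite{you}, no analysis can give a guarantee for all patterns beyond $\mathcal O(D\log N)$ users.

We then construct codebooks whose safe load is of order $\mu^2D^2$ for polynomial sizes $N$, and of order $\mu^2D^2/\log N$ for general $N=2^J$. At constant coherence this raises the guarantee from $D/\log N$ to $D^2/\log N$, which is optimal up to $\mathcal O(\log D)$. The construction uses lengths $D=r^m(r+1)$, with $r$ a power of two and $m$ odd. At constant coherence, other lengths cost a power of $\log N$.

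Section~\ref{s:pre} recalls the decoder and defines the safe load. The codebook is built in Section~\ref{s:code}. Section~\ref{s:theory} states the results, Section~\ref{s:disc} discusses their scope, and Section~\ref{s:end} concludes. Proofs are in the appendices.

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$ and $x^-=\max(-x,0)$. Logarithms are natural, and $c_1,c_2,\dots$ are universal positive constants. For Hermitian matrices, $\langle\bm X,\bm X'\rangle=\tr(\bm X\bm X')$. The smallest non-zero entry of $\gn$ is $\gmin$, and $c_\gamma=\max_k\gamma_k^\natural/\gmin$. For a codebook, we put
\[
\bm u_k=\frac{\bm a_k}{\sqrt D},\qquad t_{k\ell}=|\bm u_k^*\bm u_\ell|^2,\qquad \bar t_\ell=\frac1N\sum_{k=1}^Nt_{k\ell}.
\]
Its mutual coherence is $\max_{k\ne\ell}\sqrt{t_{k\ell}}$.

\section{Preliminaries}\label{s:pre}

\subsection{Encoding and Decoding}

In each section of the sparse regression code (SPARC), an active user sends the column of $\bm A$ indexed by its $\log_2N$ bits. The outer code that links the sections plays no role here.

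The columns of $\bm Y$ have covariance $\bm\Sigma_{\bm y}=\bm\Sigma(\gn)$, where $\bm\Sigma(\bm\gamma)=\bm A\,\mathrm{diag}(\bm\gamma)\bm A^*+\sigma^2\bm I$. Let $\widehat{\bm\Sigma}_{\bm y}=\bm Y\bm Y^*/M$. The first stage of~\cite{you} computes
\begin{equation}\label{screen}
\Y_k=\bm a_k^*\widehat{\bm\Sigma}_{\bm y}\bm a_k,\qquad
\overline\Y=\frac1N\sum_k\Y_k,\qquad S^0=\{k:\Y_k>\rho\overline\Y\},
\end{equation}
with $\rho$ equal to or slightly above $1$. The second stage seeks
\begin{equation}\label{ml}
\hat{\bm\gamma}\in\mathop{\arg\min}_{\bm\gamma\ge0,\ \mathrm{supp}(\bm\gamma)\subset S^0}f_M(\bm\gamma),\qquad
f_M(\bm\gamma)=\log\det\bm\Sigma(\bm\gamma)+\tr\big(\bm\Sigma(\bm\gamma)^{-1}\widehat{\bm\Sigma}_{\bm y}\big).
\end{equation}

\subsection{The Safe Load}

As $M\to\infty$, the quantities $\Y_k/D^2$ and $\overline\Y/D^2$ converge almost surely to
\begin{equation}\label{energy}
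e_k=\sum_\ell t_{k\ell}\gamma^\natural_\ell+\frac{\sigma^2}D,\qquad
\bar e=\sum_\ell\bar t_\ell\gamma^\natural_\ell+\frac{\sigma^2}D.
\end{equation}

\begin{definition}
For $K\in[N]$, a codebook is \emph{$K$-safe} if $e_k>\bar e$ for every $\gn\in\{0,1\}^N$ with $\|\gn\|_0\le K$ and every $k\in S^\natural$. The largest such $K$ is the \emph{safe load} $K_s(\bm A)$. We write $K^*(D,N,\mu)$ for the largest safe load of a $D\times N$ codebook with coherence at most $\mu$.
\end{definition}

The definition grants the decoder equal powers and unlimited antennas, which makes upper bounds stronger. Both concessions are removed for our codebook in Theorem~\ref{t:finite}.

\section{The Proposed Codebook}\label{s:code}

\subsection{Codebooks with a Floor}

The average of $t_{k\ell}$ is at least $1/D$~\cite{welch}. Hence $K$ users of unit power typically add at least $K/D$ to $\bar e$, while an active codeword adds only $1$ to its own energy. For $K\gg D$, it survives only because of the energy that leaks from the other users. We therefore design this leakage to be bounded from below.

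\begin{definition}
A codebook has \emph{floor} $c>0$ with \emph{excess} $\eta$ if $t_{k\ell}\ge c$ and $\bar t_\ell\le(1+\eta)c$ for all $k,\ell$.
\end{definition}

For such a codebook, put $b=c\|\gn\|_1+\sigma^2/D$. Since $t_{kk}=1$, \eqref{energy} gives
\begin{equation}\label{floor}
e_k\ge b+(1-c)\gamma_k^\natural\quad\text{for all }k,\qquad b\le\bar e\le b+c\eta\|\gn\|_1.
\end{equation}
In particular, the codebook is $K$-safe whenever $Kc\eta<1-c$. A one-sided error with a small mean is also the mechanism of the count-min sketch~\cite{cm}. The difficulty is to realize it by squared inner products, with $c\approx1/D$, $\eta\ll1$, and far more than $D^2$ well-separated codewords.

\subsection{Kerdock Sets with Free Signs}

Let $r\ge4$ be a power of two, let $m\ge1$ be odd, and put
\begin{equation}\label{param}
Q=r^m,\qquad P=\sqrt{Qr},\qquad D=Q(r+1).
\end{equation}
Note that $r\le P\le Q$. Let $T:\F_Q\to\F_r$ be the trace, and let $\psi:\F_r\to\{\pm1\}$ be a non-trivial additive character. We use the Kerdock form over $\F_r$,
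\[
q(x)=\sum_{i=1}^{(m-1)/2}T\big(x^{r^i+1}\big),\qquad x\in\F_Q.
\]

\begin{proposition}\label{p:one}
Let $\alpha,\alpha',\beta\in\F_Q$ with $\alpha\ne\alpha'$. Then
\[
W(s)=\sum_{x\in\F_Q}\psi\Big(q(\alpha x)+q(\alpha'x)+s\,T((\alpha+\alpha')x)+T(\beta x)\Big)
\]
equals $\pm P$ for exactly one $s\in\F_r$ and vanishes for all other $s$.
\end{proposition}
\begin{proof}See Appendix~\ref{a:one}.\end{proof}

Consequently $|\sum_sg(s)W(s)|=P$ for \emph{every} function $g:\F_r\to\{\pm1\}$. These $r$ free signs will carry an inner codebook.

\subsection{The Construction}

An \emph{inner codebook} is a set $\G\subset\{\pm1\}^{\F_r}$ that is a disjoint union of orthogonal bases of $\mathbb R^r$. Its coherence is $\nu=\max_{g\ne g'}|\langle g,g'\rangle|/r$. For $k=(\alpha,\beta,g)\in\F_Q\times\F_Q\times\G$, let $\bm v_k\in\mathbb R^D$ consist of the two blocks
\begin{equation}\label{code}
\Big(g(s)\,\psi\big(q(\alpha x)+s\,T(\alpha x)+T(\beta x)\big)\Big)_{(x,s)\in\F_Q\times\F_r},
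\qquad
\Big(\sqrt{P/Q}\;\psi\big(T(\alpha x)\big)\Big)_{x\in\F_Q}.
\end{equation}
The codewords are $\bm a_k=\sqrt{D/(P^2+P)}\,\bm v_k$, so $N=Q^2|\G|$. Those with the same $(\alpha,\beta)$ form a \emph{cluster}. The second block is de Caen's label. With it, all pairs of codewords from different clusters have the same value of $t_{k\ell}$.

\section{Theoretical Results}\label{s:theory}

\subsection{The Largest Safe Load}

\begin{theorem}\label{t:upper}
Let $D\ge2$, $N\ge4D^2$ and $\mu\le1/4$. Every codebook $\bm A\in\mathbb C^{D\times N}$ with coherence at most $\mu$ satisfies
\[
K_s(\bm A)\le\min\Big\{16\mu^2D^2,\ c_1\,\mu D^2\,\frac{\log D}{\log N}\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:upper}.\end{proof}

The proof uses only the weak inequalities $e_k\ge\bar e$. Above the bound, some pattern therefore has an active codeword with $e_k<\bar e$. For any $\rho\ge1$, it is lost with probability tending to one as $M\to\infty$.

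\begin{theorem}\label{t:code}
The codebook \eqref{code} has coherence at most $\nu+1/(P+1)$, and floor $c=(P+1)^{-2}$ with excess $\eta=2/Q$. Its safe load satisfies
\[
K_s(\bm A)\ge\frac{Q^2r}2\ge\frac{D^2}{4r}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:code}.\end{proof}

Good inner codebooks have $\nu^2$ close to $1/r$, and then the two theorems meet.

\begin{corollary}\label{cor}
Let $r,m,D$ be as in \eqref{param}.
\begin{enumerate}
\item[(a)] If $d\ge3$ is an integer, $N=r^{2m+d}$ and $\mu=(2d-1)/\sqrt r\le1/4$, then
\[
\frac{\mu^2D^2}{4(2d-1)^2}\le K^*(D,N,\mu)\le16\mu^2D^2,
\]
and the lower bound holds for an explicit codebook.
\item[(b)] If $N\ge4D^2$ is a power of two and $\mu=\sqrt{3\log N/r}\le1/4$, then
\[
\frac{\mu^2D^2}{12\log N}\le K^*(D,N,\mu)\le16\mu^2D^2.
\]
\item[(c)] If $N\ge4D^2$ is a power of two and $48\log N\le r<96\log N$, then
\[
\frac{D^2}{384\log N}\le K^*(D,N,1/4)\le c_1\frac{D^2\log D}{\log N}.
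\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{a:code}.\end{proof}

For fixed $d$, part (a) determines $K^*$ up to a constant factor. With $m=1,3,5,\dots$ and $r\to\infty$, it gives the orders $D^{3/2},D^{7/4},D^{11/6},\dots$

\subsection{Recovery Guarantees of the Two-Stage Decoder}

We next allow unequal powers and finitely many antennas, and show that the first stage does reduce the dimension.

\begin{theorem}\label{t:finite}
Let $\bm A$ be given by \eqref{code}, and let $\varepsilon\in(0,1)$. Let $\gn\in\mathbb R_+^N$ be any non-zero vector with $\|\gn\|_0\le K\le D^2/(32rc_\gamma)$. With $b$ as in \eqref{floor}, put
\[
\theta=\frac{\gmin}{b+\gmin},\qquad
\Lambda=\Big(1+\frac{c_\gamma K+\sigma^2/\gmin}{D}\Big)^2.
\]
\begin{enumerate}
\item[(i)] If $1\le\rho\le1+\theta/2$ and $M\ge c_2\Lambda\log(2K/\varepsilon)$, then $\mathbb P(S^\natural\subset S^0)\ge1-\varepsilon$.
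\item[(ii)] If $\rho\ge1+\theta/4$ and $M\ge c_2\Lambda\log(2N/\varepsilon)$, then
\[
\mathbb P\Big(\frac{|S^0|}N\le\frac{32r(c_\gamma K+D)}{D^2}\Big)\ge1-\varepsilon.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:finite}.\end{proof}

The antenna condition in~\cite[Theorem 4]{you} has $(c_\gamma K+\sigma^2/\gmin)^2$ in place of $\Lambda$. For $K\ge D$, our factor is smaller by order $D^2$. It has the $(K/D)^2$ scaling found in~\cite{fhjc,rmt} for random matrices.

A cluster spans at most $r+1$ dimensions, so the second stage may fail to separate many users in one cluster. Appending a weak random block removes this ambiguity.

\begin{theorem}\label{t:full}
Let $D,N$ be as in Corollary~\ref{cor}(c). There is a codebook of length $2D$, size $N$ and coherence at most $1/4$ with the following property. For every non-zero $\gn\in\mathbb R_+^N$ with
\[
\|\gn\|_0\le\frac{c_3D^2}{(c_\gamma+\log N)\log N},
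\]
the estimate \eqref{screen}--\eqref{ml} with $\rho=1$ converges almost surely to $\gn$ as $M\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:full}.\end{proof}

\section{Examples and Discussions}\label{s:disc}

\begin{example}
Let $N\ge4D^2$ and $D\gg\log N$. Spherical, Bernoulli and randomly sub-sampled Fourier codebooks have $\mu^2=\mathcal O(\log N/D)$ with high probability. By Theorem~\ref{t:upper}, their safe load is $\mathcal O(D\log N)$. A Fourier codebook with distinct rows has $\bar t_\ell=1/D$, so its safe load is also at least $D-1$.
\end{example}

\begin{example}
Take $r=64$, $m=1$, and the inner codebook of Lemma~\ref{l:inner}(a) with $d=3$. Then \eqref{code} gives $2^{30}$ codewords in $\{\pm1\}^{4160}$ with coherence below $0.52$. The safe load is at least $2^{17}>31D$.
\end{example}

Some lower bound on $N$ is needed in Theorem~\ref{t:upper}, since an equiangular codebook has safe load $N-1$. The theorem concerns the worst pattern, and says nothing about messages drawn independently of a random codebook. It is therefore consistent with the good average performance for $K>D$ reported in~\cite{you}. Theorem~\ref{t:full} concerns the global minimizer in \eqref{ml}, and we do not claim that its second stage is efficient in antennas.

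Other lengths are reached by padding with zeros. Every $D\ge r(r+1)$ has a length $D_0\in(D/r^2,D]$ of the form \eqref{param}, which gives a safe load of at least $D^2/(4r^5)$. With $N$ and $r$ as in Corollary~\ref{cor}(c), it follows that $K^*(D,N,1/4)$ is between order $D^2/\log^5N$ and $D^2$ for all $D$ with $r(r+1)\le D\le\sqrt N/2$.

\section{Conclusion}\label{s:end}

We have shown that, for codebooks with at least $4D^2$ codewords, thresholding at the average can be safe far beyond $D$ users only if the coherence is large. Kerdock sets with free signs attain the resulting bound $\mu^2D^2$ up to a constant, and are safe for order $D^2/\log N$ users at constant coherence. It remains open to close the logarithmic gaps in Corollary~\ref{cor}(b) and (c). We also do not know whether the bound is attained outside the families \eqref{param}, in particular for $D^{-1}\ll\mu^2\ll D^{-1/2}$.

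\appendix
\section{Key Lemmas}

Below, $\av$ is the average over independent uniform indices $k,\ell\in[N]$. Put
\[
\bm U_k=\bm u_k\bm u_k^*,\quad \bm F=\av\bm U_k,\quad \bm X_k=\bm U_k-\bm F,\quad w_{k\ell}=\langle\bm X_k,\bm X_\ell\rangle,\quad \bar t=\av t_{k\ell}.
\]
Then $w_{kk}=1-2\bar t_k+\bar t\le2$. Hence $|w_{k\ell}|\le2$ and $\av w_{kk}=1-\bar t$.

\begin{lemma}\label{l:l1}
If the codebook is $K$-safe, then $\av|w_{k\ell}|\le8/K$.
\end{lemma}
\begin{proof}
This is trivial for $K=1$, so let $K\ge2$. Put $h_{k\ell}=t_{k\ell}-\bar t_\ell=\langle\bm X_k,\bm U_\ell\rangle$. Then $0\le h_{kk}\le1$. Safety implies $\sum_{\ell\in S}h_{k\ell}\ge0$ whenever $k\in S$ and $|S|\le K$.

Fix $k$ and a set $I\subset[N]\setminus\{k\}$ of size $K-1$. The choice $S=\{k\}\cup\{\ell\in I:h_{k\ell}<0\}$ gives $\sum_{\ell\in I}h_{k\ell}^-\le1$. Averaging over $I$ and $k$ gives $\av h_{k\ell}^-\le1/(K-1)\le2/K$. Since $\av h_{k\ell}=0$, we get $\av|h_{k\ell}|\le4/K$. The lemma follows from $w_{k\ell}=h_{k\ell}-\frac1N\sum_jh_{kj}$.
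\end{proof}

The next lemma is Welch's rank argument~\cite{welch}, applied to two families.

\begin{lemma}\label{l:rank}
For any Hermitian $D\times D$ matrices $\bm B_1,\dots,\bm B_N$,
\[
\av\big[w_{k\ell}\langle\bm B_k,\bm B_\ell\rangle\big]\ge D^{-2}\big(\av\langle\bm X_k,\bm B_k\rangle\big)^2.
\]
\end{lemma}
\begin{proof}
View Hermitian matrices isometrically as vectors in $\mathbb R^{D^2}$. Let $\bm L$ be the $D^2\times D^2$ matrix obtained by averaging the outer products of $\bm X_k$ and $\bm B_k$. The claim is then $\|\bm L\|_F^2\ge D^{-2}(\tr\bm L)^2$, which is the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l:pack}
Let the coherence be at most $\mu$, and let $V\subset\mathbb C^D$ be a subspace of dimension at most $n$, with orthogonal projector $\Pi_V$. At most $2\cdot25^n/\mu$ indices $k$ satisfy $\|\Pi_V\bm u_k\|_2^2\ge2\mu$.
\end{lemma}
\begin{proof}
The unit sphere of $V$ has a $\frac12$-net of size at most $5^{2n}$. Assign to each such $k$ a net point $\bm z$ within $\frac12$ of $\Pi_V\bm u_k/\|\Pi_V\bm u_k\|_2$. Then $|\bm z^*\bm u_k|^2\ge2\mu(7/8)^2\ge3\mu/2$. If $j$ indices share $\bm z$, their Gram matrix has norm at least $3\mu j/2$. By Gershgorin's theorem, this norm is at most $1+\mu j$. So $j\le2/\mu$.
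\end{proof}

\begin{lemma}\label{l:inner}
There are inner codebooks with the following parameters.
\begin{enumerate}
\item[(a)] $|\G|=r^d$ and $\nu\le(2d-2)/\sqrt r$, for any integer $d\ge1$ with $2d-2<\sqrt r$.
\item[(b)] $|\G|=n$ and $\nu\le\sqrt{2\log N/r}$, for any multiple $n\le N/2$ of $r$, provided $2\log N<r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any sign function $g$, its products with the $r$ additive characters of $\F_r$ form an orthogonal basis. It is enough to find sets $\G$ that are closed under multiplication by characters.

(a) Take the dual BCH code $g(s)=\psi\big(\sum_{i=1}^d\lambda_is^{2i-1}\big)$, $\lambda_i\in\F_r$. Weil's bound~\cite[Theorem 5.38]{ln} states that $|\sum_s\psi(p(s))|\le(\deg p-1)\sqrt r$ for a polynomial $p$ of odd degree. Apply it to the difference of two distinct exponents.

(b) Put $\nu_0=\sqrt{2\log N/r}<1$, and suppose that fewer than $n$ functions have been chosen. For a uniformly random $g$ and a chosen $g'$, Hoeffding's inequality gives $\mathbb P(|\langle g,g'\rangle|>\nu_0r)\le2/N$. So some $g$ has $|\langle g,g'\rangle|\le\nu_0r$ for all chosen $g'$. The same holds for its products with characters, because the chosen set is closed under them. Add this basis and repeat.
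\end{proof}

\begin{lemma}[{\cite[Theorem 5]{fj}, \cite[Theorem 6.9]{fr}}]\label{l:rip}
Let $N\ge4D^2$ and $1\le K_0\le c_4D^2/\log^2N$. There are $\bm d_1,\dots,\bm d_N\in\{\pm1\}^D$ such that the matrix $\bm\Phi$ with columns $\mathrm{vec}(\bm d_k\bm d_k^T-\bm I)$, suitably scaled, has restricted isometry constant $\delta_{2K_0}<1/3$. Consequently, every $K_0$-sparse $\bm\gamma$ is the unique minimizer of $\|\bm\gamma'\|_1$ subject to $\bm\Phi\bm\gamma'=\bm\Phi\bm\gamma$.
\end{lemma}

\section{Proof of Proposition~\ref{p:one}}\label{a:one}
\begin{proof}
Since $T(xz^{r^i})=T(x^{r^{m-i}}z)$ and the characteristic is two,
\[
q(x+z)+q(x)+q(z)=T\Big(z\sum_{i=1}^{m-1}x^{r^i}\Big)=T(xz)+T(x)T(z).
\]
Put $\delta=\alpha+\alpha'\ne0$, and let $p_s(x)$ be the argument of $\psi$ in $W(s)$. Then
\[
B(x,z):=p_s(x+z)+p_s(x)+p_s(z)=T\Big(x\big[\delta^2z+\alpha T(\alpha z)+\alpha'T(\alpha'z)\big]\Big).
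\]
This form is $\F_r$-bilinear, alternating and independent of $s$. Its radical $R$ is the set of $z$ for which the square bracket vanishes. An alternating form has even rank and $m$ is odd, so $R\ne\{0\}$.

We claim that the $\F_r$-linear map $z\mapsto T(\delta z)$ is injective on $R$. Let $z\in R$ with $T(\delta z)=0$. Then $T(\alpha z)=T(\alpha'z)=:\tau\in\F_r$, so $\delta^2z+\delta\tau=0$ and $\delta z=\tau$. As $m$ is odd, $0=T(\delta z)=T(\tau)=\tau$. Hence $z=0$. Since $R\neq\{0\}$, the map is a bijection from $R$ to $\F_r$.

Now
\[
W(s)^2=\sum_z\psi(p_s(z))\sum_x\psi(B(x,z))=Q\sum_{z\in R}\psi(p_0(z))\,\psi\big(s\,T(\delta z)\big).
\]
The function $\psi\circ p_0$ is a character of $R$. As $s$ runs over $\F_r$, the function $z\mapsto\psi(sT(\delta z))$ runs once over all characters of $R$. So $W(s)^2=Qr=P^2$ for exactly one $s$, and $W(s)=0$ otherwise.
\end{proof}

\section{Proof of Theorem~\ref{t:upper}}\label{a:upper}
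\begin{proof}
Let the codebook be $K$-safe, $K\ge1$. Note that $N\ge16$.

\emph{First bound.} Apply Lemma~\ref{l:rank} with $\bm B_k=\bm U_k$. We have
\[
\av\langle\bm X_k,\bm U_k\rangle=1-\bar t\ge(1-1/N)(1-\mu^2)\ge(15/16)^2,
\]
and $(15/16)^4>3/4$. Separating the terms $k=\ell$ and using Lemma~\ref{l:l1},
\[
\frac3{4D^2}\le\av[w_{k\ell}t_{k\ell}]\le\frac{1-\bar t}N+\mu^2\av|w_{k\ell}|\le\frac1{4D^2}+\frac{8\mu^2}K.
\]
Thus $K\le16\mu^2D^2$. In particular,
\begin{equation}\label{aux}
K\le4\mu D^2\qquad\text{and}\qquad\mu\ge\frac1{4D}.
\end{equation}

\emph{Second bound.} We run a greedy procedure in the manner of matching pursuit~\cite{mz}. It shows that most codewords have a large projection on the span of a few vectors from one short list.

Keep a subspace $V_k$ for each $k$, initially $\{0\}$, and let $p_k=\|\Pi_{V_k}\bm u_k\|_2^2$. Call $k$ \emph{open} if $p_k<2\mu$, and \emph{closed} otherwise. Put
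\[
\bm z_k=\frac{\bm u_k-\Pi_{V_k}\bm u_k}{\sqrt{1-p_k}}\ \text{ for open }k,\qquad\bm z_k=\bm0\ \text{ for closed }k,\qquad\lambda=\frac K{2^{11}D^2}.
\]

Suppose that at least $N/2$ indices are open. Gershgorin's theorem for the Gram matrix gives $\|\bm F\|\le1/N+\mu\le5/16$. So for open $k$,
\[
\langle\bm X_k,\bm z_k\bm z_k^*\rangle=1-p_k-\bm z_k^*\bm F\bm z_k\ge\frac3{16}.
\]
Lemma~\ref{l:rank} with $\bm B_k=\bm z_k\bm z_k^*$ now yields
\[
\av\big[w_{k\ell}|\bm z_k^*\bm z_\ell|^2\big]\ge(3/32)^2D^{-2}\ge2^{-7}D^{-2}.
\]
By Lemma~\ref{l:l1}, the pairs with $|\bm z_k^*\bm z_\ell|^2<\lambda$ contribute at most $8\lambda/K=2^{-8}D^{-2}$. Every term is at most $2$, so the other pairs form a fraction at least $2^{-9}D^{-2}$ of all pairs. Hence there is an $\ell$ such that $|\bm z_k^*\bm z_\ell|^2\ge\lambda$ for at least $2^{-9}N/D^2$ indices $k$, all of them open.

Add the current vector $\bm z_\ell$ to the list, and replace $V_k$ by $V_k+\mathbb C\bm z_\ell$ for these $k$. If $\bm z'$ is the component of $\bm z_\ell$ orthogonal to the old $V_k$, then $p_k$ increases by
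\[
\frac{|\bm u_k^*\bm z'|^2}{\|\bm z'\|_2^2}\ge|\bm u_k^*\bm z'|^2=(1-p_k)|\bm z_k^*\bm z_\ell|^2\ge\frac\lambda2.
\]
Repeat this step as long as at least $N/2$ indices are open.

Each index is updated at most $n=\lceil4\mu/\lambda\rceil$ times. The procedure therefore stops with a list of $L\le2^9D^2n$ vectors. By \eqref{aux}, $4\mu/\lambda\ge1$, so
\begin{equation}\label{nbound}
n\le2^{14}\mu D^2/K\le2^{12}D^2.
\end{equation}
At the end, more than $N/2$ indices are closed. Each of their subspaces is spanned by between $1$ and $n$ vectors of the list, and there are at most $L^n$ such subspaces. By Lemma~\ref{l:pack}, \eqref{aux} and \eqref{nbound},
\[
N\le\frac4\mu(25L)^n\le16D\,\big(25\cdot2^{21}D^4\big)^n\le D^{35n}.
\]
Thus $\log N\le35n\log D$, and the first inequality in \eqref{nbound} gives the second bound.
\end{proof}

\section{Proofs of Theorem~\ref{t:code} and Corollary~\ref{cor}}\label{a:code}
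\begin{proof}[Proof of Theorem~\ref{t:code}]
Let $k=(\alpha,\beta,g)$ and $\ell=(\alpha',\beta',g')$. The second blocks in \eqref{code} have inner product $P$ if $\alpha=\alpha'$, and $0$ otherwise.

If $\alpha\ne\alpha'$, the first blocks have inner product $\sum_sg(s)g'(s)W(s)=\pm P$, by Proposition~\ref{p:one} with $\beta+\beta'$ in place of $\beta$. If $\alpha=\alpha'$, their inner product is $\langle g,g'\rangle\sum_x\psi(T((\beta+\beta')x))$. Therefore
\begin{equation}\label{gram}
\langle\bm v_k,\bm v_\ell\rangle=
\begin{cases}
\pm P,&(\alpha,\beta)\ne(\alpha',\beta'),\\
Q\langle g,g'\rangle+P,&(\alpha,\beta)=(\alpha',\beta').
\end{cases}
\end{equation}
In particular $\|\bm v_k\|_2^2=P^2+P$, and the coherence is at most $(P^2\nu+P)/(P^2+P)\le\nu+1/(P+1)$.

The integer $\langle g,g'\rangle$ is even and $Q\ge P$. So every value in \eqref{gram} has modulus at least $P$. This gives $t_{k\ell}\ge c=(P+1)^{-2}$, with equality across clusters.

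Since $\G$ is a union of orthogonal bases, the mean of $\langle g,g'\rangle^2$ over $g\in\G$ is $r$. The mean of $\langle g,g'\rangle$ is then at most $\sqrt r$. A cluster contains a fraction $Q^{-2}$ of the codewords, so
\[
\frac{\bar t_\ell-c}c=\frac1{Q^2|\G|}\sum_{g\in\G}\Big[\Big(\frac QP\langle g,g'\rangle+1\Big)^2-1\Big]\le\frac{Q+2\sqrt Q}{Q^2}\le\frac2Q=\eta.
\]
For $K=Q^2r/2\le N$ we have $Kc\eta=P^2c<1-c$, so the codebook is $K$-safe by \eqref{floor}. Finally,
\begin{equation}\label{size}
D^2/r=Q^2r(1+1/r)^2\le2Q^2r.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a), $r\ge400$, so $N\ge Q^2r^3\ge4D^2$. All the upper bounds thus follow from Theorem~\ref{t:upper}.

For the lower bounds, use Lemma~\ref{l:inner}(a) in part (a), and Lemma~\ref{l:inner}(b) with $n=N/Q^2$ in parts (b) and (c). Here $n$ is a power of two larger than $r$. By Theorem~\ref{t:code}, the coherence is at most $\nu+1/r$. This is at most $(2d-1)/\sqrt r$ in (a), and at most $\sqrt{3\log N/r}\le1/4$ in (b) and (c). It remains to substitute for $r$ in $K_s\ge D^2/(4r)$.
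\end{proof}

\section{Proof of Theorem~\ref{t:finite}}\label{a:finite}
\begin{proof}
By Theorem~\ref{t:code} and \eqref{size},
\[
c\le\min\{1/8,\,2/D\},\qquad\eta\le4r/D,\qquad c\eta\le4r/D^2.
\]
Hence $c\eta\|\gn\|_1\le\gmin/8$ and $\theta^{-2}\le4\Lambda$.

Put $\xi=\theta/32$. We have $\Y_k=D^2e_kG_k$, where $G_k$ is a mean of $M$ independent unit exponential variables. By the Chernoff bound, each of the events $G_k>1+\xi$ and $G_k<1-\xi$ has probability at most $e^{-M\xi^2/4}$.

Also $\overline\Y=D^2\bar e\,\overline G$, where $\overline G$ is a fixed convex combination of the $G_k$. By Jensen's inequality, its moment generating function is at most that of $G_1$. So the same tail bounds hold for $\overline G$. We take $c_2=2^{14}$, so that $c_2\Lambda\ge4\xi^{-2}$.

(i) With probability at least $1-\varepsilon$, we have $\overline G\le1+\xi$ and $G_k\ge1-\xi$ for all $k\in S^\natural$. For such $k$, \eqref{floor} gives
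\[
\frac{e_k}{\bar e}\ge\frac{b+7\gmin/8}{b+\gmin/8}\ge1+\frac{3\theta}4.
\]
Since $\theta\le1$, we have $(1-\xi)(1+3\theta/4)>(1+\xi)(1+\theta/2)$. Hence $\Y_k>\rho\overline\Y$.

(ii) With probability at least $1-\varepsilon$, we have $\overline G\ge1-\xi$ and $G_k\le1+\xi$ for all $k\in[N]$. Every $k\in S^0$ then satisfies
\[
e_k>\frac{1-\xi}{1+\xi}\Big(1+\frac\theta4\Big)b\ge\Big(1+\frac\theta8\Big)b.
\]
By \eqref{floor}, the numbers $e_k-b$ are non-negative, with mean at most $c\eta\|\gn\|_1$. Markov's inequality and $b\ge c\|\gn\|_1$ give
\[
\frac{|S^0|}N\le\frac{8c\eta\|\gn\|_1}{\theta b}=8c\eta\|\gn\|_1\Big(\frac1{\gmin}+\frac1b\Big)\le8c\eta\,c_\gamma K+8\eta\le\frac{32r(c_\gamma K+D)}{D^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:full}}\label{a:full}
\begin{proof}
Take $c_3\le c_4$ and $K_0=\lfloor c_4D^2/\log^2N\rfloor$. We may assume $K_0\ge1$, since otherwise no $\gn$ qualifies. Let $\bm u_k$ be the normalized codewords used for Corollary~\ref{cor}(c), and let $\bm d_k$ be given by Lemma~\ref{l:rip}. Define the new normalized codewords by
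\[
\tilde{\bm u}_k=\frac{\big(\bm u_k,\ \sqrt{\kappa/D}\,\bm d_k\big)}{\sqrt{1+\kappa}},\qquad\kappa=\frac{\sqrt c}{8Q}.
\]
Their coherence is at most $\nu+1/(P+1)+\kappa\le\nu+1/r\le1/4$.

Since $|\bm u_k^*\bm u_\ell|\ge\sqrt c$, the ratio $(1+\kappa)|\tilde{\bm u}_k^*\tilde{\bm u}_\ell|/|\bm u_k^*\bm u_\ell|$ lies within $1/(8Q)$ of $1$. So the new codebook has floor $\tilde c=c\,(1-\frac1{8Q})^2/(1+\kappa)^2\le c$. It has excess $3/Q$, because
\[
\Big(1+\frac2Q\Big)\Big(\frac{8Q+1}{8Q-1}\Big)^2\le1+\frac3Q.
\]
By \eqref{size}, $3\tilde c/Q\le6r/D^2$, and $r<96\log N$. For small $c_3$ we thus have $(3\tilde c/Q)\|\gn\|_1\le\gmin/2$. By \eqref{floor} for the new codebook, $e_k>\bar e$ on $S^\natural$.

Almost surely $\widehat{\bm\Sigma}_{\bm y}\to\bm\Sigma_{\bm y}$. For all large $M$ we then have $S^\natural\subset S^0$, and so $f_M(\hat{\bm\gamma})\le f_M(\gn)$. Moreover $f_M(\bm\gamma)\ge\log\det\bm\Sigma(\bm\gamma)$, which tends to infinity with $\|\bm\gamma\|_1$. Hence minimizers exist and remain bounded.

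Let $\bm\gamma'\ge0$ be a limit point of the minimizers. Then $f_\infty(\bm\gamma')\le f_\infty(\gn)$, where $f_\infty$ is defined with $\bm\Sigma_{\bm y}$ in place of $\widehat{\bm\Sigma}_{\bm y}$. The difference $f_\infty(\bm\gamma')-f_\infty(\gn)$ is the Kullback--Leibler divergence between two centered Gaussian laws, so $\bm\Sigma(\bm\gamma')=\bm\Sigma_{\bm y}$.

The lower right blocks give $\sum_k\gamma_k'\bm d_k\bm d_k^T=\sum_k\gamma_k^\natural\bm d_k\bm d_k^T$. Taking traces gives $\|\bm\gamma'\|_1=\|\gn\|_1$, and hence $\bm\Phi\bm\gamma'=\bm\Phi\gn$. By Lemma~\ref{l:rip}, $\bm\gamma'=\gn$.
\end{proof}

\end{document}
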